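# How Robust Can a Gradient Tracker Be? A Sharp Stability Criterion for Proximal Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

Momentum and online median estimation both track the gradient by taking one proximal step per iteration on an estimation loss $\mathcal D$. The more slowly $\mathcal D$ grows, the less an outlier moves the estimate. We ask how slowly it can grow if a single step size is to work from every initialization.

We answer this for all radial convex losses. Without noise, the critical step size on $L$-smooth objectives is of order $1/(L(1+K)^2)$, where $K\in[0,\infty]$ is an explicit index of the tracker. Smaller steps converge even on nonconvex objectives, and larger steps cycle on strongly convex objectives with condition number arbitrarily close to one. It follows that the slowest admissible growth is $\mathcal D(z)\asymp\|z\|^2/\log^2\|z\|$. Finally, we give explicit strongly convex objectives on which the geometric median, componentwise median and Huber trackers diverge almost surely. This happens for every step size, threshold and initialization, under any i.i.d. noise with full support.

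## 1 Introduction

We wish to minimize a smooth function $\ell:\mathbb R^d\to\mathbb R$ from gradient samples $g_t=\nabla\ell(w_t)+\xi_t$. To limit the effect of outliers in the noise $\xi_t$, Schaipp et al. (2025) proposed to choose a convex loss $\mathcal D$ and iterate

$$m_{t+1}=g_t+\operatorname{prox}_{\tau\mathcal D}(m_t-g_t),\qquad w_{t+1}=w_t-\eta\, m_{t+1}. \tag{1}$$

The choice $\mathcal D=\frac12\|\cdot\|^2$ gives heavy-ball momentum. The $\ell_2$- and $\ell_1$-norms give the median trackers `VClip` and `CClip`, and the Huber function gives `Huber`. The method `VClip` is also single-node `Clip21` (Khirirat et al., 2023) and a form of centered clipping (Karimireddy et al., 2021).

**Known guarantees.** Schaipp et al. analyze a variant that recomputes a sample median at every step, and leave (1) open. Two kinds of results apply to (1) without noise.

1. If the tracker acts as a contractive compressor, the theory of `EF21` provides a step size that works from every initialization (Richtárik et al., 2021). Berg Thomsen et al. (2025) give tight rates for the worst compressor with a given contraction factor. However, a contractive tracker passes on a fixed fraction of every outlier.
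2. For clipping, convergence is known with a step size that shrinks as the initial error grows (Khirirat et al., 2023; see Islamov et al., 2025a, for a variant).

**Known failures.** Islamov et al. (2025a) construct a noise distribution under which an idealized stochastic `Clip21` with a small threshold stays away from stationarity. `EF21` can diverge on nonsmooth objectives (Islamov et al., 2025b). Momentum can cycle when its step size is large (Lessard et al., 2016; Goujaud et al., 2023). Boudou et al. (2026) show that non-affine aggregation of gradients fails to preserve monotonicity. None of these results decides whether a given tracker becomes globally stable once $\eta$ is small.

**Motivation.** In (1), robustness is chosen through the growth of $\mathcal D$. We ask what this choice costs: *which losses $\mathcal D$ admit a step size that works from every initialization, and how robust can such a loss be?*

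**Contributions.** We first show that on quadratics every $\mathcal D$ converges globally when $\eta L<2$ (Proposition 3.1).

Beyond quadratics, we determine the critical step size of every radial tracker, up to constants that do not depend on the tracker (Theorem 3.2). The criterion admits trackers that are not contractive. It also shows that an outlier of size $r$ must be allowed to move the estimate by order $r/\log^2r$, and that this order is attained (Corollary 3.3).

We then show that, for `VClip`, `CClip` and `Huber`, a good initialization does not remove the instability. With Gaussian or stable noise they diverge almost surely from every starting point, on objectives whose Hessian is uniformly close to the identity (Theorem 4.1).

**Notation.** We write $\|\cdot\|$ for the Euclidean norm. A function is $L$-smooth if its gradient is $L$-Lipschitz. It has condition number at most $\kappa$ if it is $\lambda$-strongly convex and $\kappa\lambda$-smooth for some $\lambda>0$.

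## 2 Preliminaries

Throughout, $\eta,\tau>0$, and $\mathcal D:\mathbb R^d\to\mathbb R$ is convex with $\mathcal D(z)>\mathcal D(0)=0$ for $z\ne0$. Set $\psi(z):=z+\operatorname{prox}_{\tau\mathcal D}(-z)$. The tracker in (1) then reads

$$m_{t+1}=m_t+u_t,\qquad u_t:=\psi(e_t),\qquad e_t:=g_t-m_t .$$

For `CClip`, the map $\psi$ clips each coordinate to $[-\tau,\tau]$.

**Radial trackers.** We call $\mathcal D$ *radial* if $\mathcal D(z)=\phi(\|z\|)$. In this case $\psi(z)=a(\|z\|)z$ for a continuous *gain* $a:(0,\infty)\to(0,1]$. Since proximal maps are nonexpansive, $r\mapsto ra(r)$ is nondecreasing. The gains of momentum, `VClip`, and `Huber` with parameter $\mu$ are, respectively,

$$\frac{\tau}{1+\tau},\qquad \frac{\tau}{\max\{r,\tau\}},\qquad \frac{\mu\tau}{\max\{r,\mu(1+\tau)\}} .$$

**Definition 2.1.** Let $\Lambda(r):=a(r)^{-1/2}$. The *index* of a radial tracker is

$$K:=\sup_{0<r\le r'\le 2r}|\Lambda(r)-\Lambda(r')|\in[0,\infty].$$

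The memory length of the tracker at residual $r$ is $1/a(r)$. Thus $K$ measures how much its square root can change when the residual doubles. Chaining the definition gives

$$|\Lambda(r)-\Lambda(R)|\le K\big(1+|\log_2(r/R)|\big)\qquad\text{for all } r,R>0. \tag{2}$$

**Definition 2.2.** Given $L>0$, a step size $\eta$ is *globally convergent* if, without noise, (1) satisfies $\nabla\ell(w_t)\to0$ for every $L$-smooth $\ell$ that is bounded below and every $(w_0,m_0)$.

## 3 Global Convergence without Noise

In this section $g_t=\nabla\ell(w_t)$.

### 3.1 Warmup: Quadratic Objectives

**Proposition 3.1.** *Let $\ell(w)=\frac12\langle w,Aw\rangle$ with $0\prec A\preceq LI$, and let $\eta L<2$. For every $\mathcal D$, radial or not, and every initialization, $w_t\to0$.*

The proof, in Appendix A.1, uses a Lyapunov function of the Lur'e type familiar from saturated control systems. It relies on the Hessian being constant. The next theorem shows that this restriction is essential.

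### 3.2 The Critical Step Size of a Radial Tracker

**Theorem 3.2.** *Let $\mathcal D$ be radial with index $K$.*

*(i) If $\eta L\le(4+256K)^{-2}$, then $\eta$ is globally convergent. If moreover $\liminf_{r\to0}a(r)>0$, then $\sum_t\|\nabla\ell(w_t)\|^2<\infty$, and hence $\min_{t<T}\|\nabla\ell(w_t)\|^2=\mathcal O(1/T)$.*

*(ii) Let $d\ge2$ and $\kappa>1$. There is a constant $C_\kappa$, depending only on $\kappa$, with the following property. If $\eta L\ge C_\kappa(1+K)^{-2}$, then (1) has a nonconstant periodic orbit on some $L$-smooth function with condition number at most $\kappa$. When $K=\infty$, this holds for every $\eta>0$.*

The proofs are in Appendices A.2 and A.3. The following heuristic explains the index. With a small gain $a$, the iterates oscillate at frequency $\sqrt{\eta La}$ and lose a fraction of order $\sqrt{a/(\eta L)}$ of their energy per period. If the gain varies by $\Delta a$ along the orbit, a nonquadratic objective can feed back a fraction of order $|\Delta a|/a$. The ratio of energy gained to energy lost is then of order $\sqrt{\eta L}\,|\Delta\Lambda|$.

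Momentum has $K=0$, while `VClip` and `Huber` have $K=\infty$. By (2), the loss $\|\cdot\|^p$ has $K=\infty$ for every $p\ge1$ other than $2$. Indeed, its gain is of order $r^{p-2}$ at infinity when $p<2$, and at zero when $p>2$.

**Connection to error feedback.** The map $\psi$ is a contractive compressor exactly when $\underline a:=\inf a>0$. In that case $1+K\le\underline a^{-1/2}$, so part (i) recovers the `EF21` condition $\eta L\lesssim\underline a$. Part (ii) shows when this condition is needed. For example, the regularized median loss $\|z\|+\frac\epsilon2\|z\|^2$ has gain $\min\{1,\underline a+(1-\underline a)\tau/r\}$, so $K\asymp\underline a^{-1/2}$ as $\epsilon\to0$ and the condition is tight. On the other hand, $K$ can be finite when $\underline a=0$, as we see next.

### 3.3 The Limit of Robustness

**Corollary 3.3.** *Let $d\ge2$, and let $\mathcal D$ be a radial loss that admits a globally convergent step size. Then for some $c>0$ and all large $\|z\|$,*

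$$\|\psi(z)\|\ge\frac{c\|z\|}{\log^2\|z\|},\qquad \mathcal D(z)\ge\frac{c\|z\|^2}{\log^2\|z\|}.$$

*Both orders are attained by the tracker with gain $a(r)=\log^{-2}(8+r)$, which has $K\le\log2$.*

Suppose now that the noise has i.i.d. $\alpha$-stable coordinates with $\alpha<2$, so that $\mathbb E\|\xi_t\|^\alpha=\infty$. Conditioning on the past, the first bound gives $\mathbb E\|w_t\|^2=\infty$ for all $t\ge1$. This is the defect of plain `SGD` observed by Zhang et al. (2020). So every radial tracker either has this defect or, for every step size, cycles on some noiseless strongly convex problem.

## 4 Almost Sure Divergence of Median Trackers

The cycles in Theorem 3.2 use an objective and an initial state that depend on $\eta$ and $\tau$. For the three robust trackers of Schaipp et al., both restrictions can be removed. In polar coordinates $(r,\theta)$ on $\mathbb R^2$, define

$$\ell_V=\tfrac12r^2\exp\big(\varepsilon\sin(2\theta+2\log r)\big),\qquad \ell_C=\tfrac12r^2\exp\big(-\varepsilon\sin4\theta\big),$$

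with value $0$ at the origin. Both functions are $C^1$, and their Hessians equal $I+\mathcal O(\varepsilon)$ uniformly on $\mathbb R^2\setminus\{0\}$. Their condition numbers are therefore $1+\mathcal O(\varepsilon)$.

**Theorem 4.1.** *Fix a sufficiently small $\varepsilon>0$. Run `VClip` or `Huber` on $\ell_V$, or `CClip` on $\ell_C$, with arbitrary $\eta,\tau,\mu>0$.*

*(i) Without noise, $\|w_t\|=\Theta(t^2)$ for a nonempty open set of initial states $(w_0,m_0)$.*

*(ii) Let the $\xi_t$ be i.i.d. with support $\mathbb R^2$. Then from every initial state,*

$$\|w_t\|+\|w_{t+1}\|\to\infty\quad\text{almost surely},$$

*and $\|w_t\|=\Theta(t^2)$ with positive probability.*

The order $t^2$ is the fastest possible, since $\psi$ is bounded. Part (ii) implies that the iteration has no invariant probability distribution, and that $\frac1T\sum_{t<T}\|\nabla\ell(w_t)\|^2\to\infty$ almost surely. It covers additive symmetric stable noise, under which the analysis of Schaipp et al. (2025, Section 5) bounds the expectation of this average for the *sample* median method at a small constant step size.

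The proof is in Appendix B. Far from the minimizer the tracker saturates, and the iterates move like a frictionless particle in the normalized gradient field, or in its sign field for `CClip`. These fields need not be conservative; they are curl forces in the sense of Berry and Shukla (2012). We show that they have an attracting outward spiral. Hernanz (2026) uses contracting spirals for a different purpose, to bound the rate of heavy-ball momentum.

**A threshold that depends on the state.** One way to leave the family (1) is to tie the clipping radius to the last step, as Malinovsky et al. (2024) do for gradient differences. Consider noiseless `VClip` with radius $\tau_t=\tau+2\|m_t\|$ and $\eta L<2$. For $t\ge1$,

$$\|g_t-m_{t+1}\|=(\|g_t-m_t\|-\tau_t)_+\le(\|g_{t-1}-m_t\|-\tau)_+ .$$

From any initialization, this method therefore becomes gradient descent after finitely many steps. Its response to a new sample is still bounded independently of that sample.

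## 5 Conclusion

A single index determines, up to constants, the largest globally convergent step size of a radial proximal tracker. Global convergence allows outliers to be damped by a squared logarithm and no more. With fixed parameters, the median and Huber trackers can diverge almost surely on nearly quadratic objectives.

Our results concern the infinite horizon. We do not bound the time before the escape in Theorem 4.1 begins, and it may be very long. The theorem is thus compatible with guarantees in which $\eta$ depends on the initialization and the horizon. We have not optimized constants, and the analogue of Theorem 3.2 for non-radial losses remains open.

## References

- D. Berg Thomsen, A. Taylor, A. Dieuleveut. Tight analyses of first-order methods with error feedback. arXiv:2506.05271, 2025.
- M. V. Berry, P. Shukla. Classical dynamics with curl forces, and motion driven by time-dependent flux. *J. Phys. A* 45, 2012.
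- T. Boudou, B. Le Bars, N. Gupta, A. Bellet. Dangerous liaisons of convex learning and non-affine aggregation. arXiv:2606.28123, 2026.
- B. Goujaud, A. Taylor, A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.
- M. Hernanz. The optimal rate constant of heavy-ball momentum on smooth strongly convex functions. arXiv:2611.12310, 2026.
- R. Islamov, S. Horváth, A. Lucchi, P. Richtárik, E. Gorbunov. Double momentum and error feedback for clipping with fast rates and differential privacy. arXiv:2502.11682, 2025a.
- R. Islamov, Y. As, I. Fatkhullin. Safe-EF: Error feedback for nonsmooth constrained optimization. arXiv:2505.06053, 2025b.
- S. P. Karimireddy, L. He, M. Jaggi. Learning from history for Byzantine robust optimization. *ICML*, 2021.
- S. Khirirat, E. Gorbunov, S. Horváth, R. Islamov, F. Karray, P. Richtárik. Clip21: Error feedback for gradient clipping. arXiv:2305.18929, 2023.
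- L. Lessard, B. Recht, A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.* 26, 2016.
- G. Malinovsky, P. Richtárik, S. Horváth, E. Gorbunov. Byzantine robustness and partial participation can be achieved at once: Just clip gradient differences. *NeurIPS*, 2024.
- P. Richtárik, I. Sokolov, I. Fatkhullin. EF21: A new, simpler, theoretically better, and practically faster error feedback. *NeurIPS*, 2021.
- F. Schaipp, G. Garrigos, U. Şimşekli, R. M. Gower. Tracking the median of gradients with a stochastic proximal point method. *TMLR*, 2025. arXiv:2402.12828.
- A. Taylor, J. Hendrickx, F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.* 161, 2017.
- J. Zhang, S. P. Karimireddy, A. Veit, S. Kim, S. Reddi, S. Kumar, S. Sra. Why are adaptive methods good for attention models? *NeurIPS*, 2020.

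# Appendix

## A Missing Proofs for Section 3

### A.1 Quadratics: Proof of Proposition 3.1

Let $z_t:=m_{t+1}-g_t$. Optimality in the proximal step gives $-u_t\in\tau\partial\mathcal D(z_t)$. Also $z_t-z_{t-1}=u_t+\eta Am_t$ for $t\ge1$. By convexity,

$$\tau\mathcal D(z_t)-\tau\mathcal D(z_{t-1})\le-\|u_t\|^2-\eta\langle u_t,Am_t\rangle .$$

Hence $W_t:=\tau\mathcal D(z_t)+\frac\eta2\langle m_{t+1},Am_{t+1}\rangle$ satisfies

$$W_t-W_{t-1}\le-(1-\eta L/2)\|u_t\|^2 .$$

It follows that $u_t\to0$. Since $\mathcal D$ is coercive, $z_t$ is bounded. Then $\tau\mathcal D(z_t)\le-\langle u_t,z_t\rangle\to0$, so $z_t\to0$. Consequently $\eta Am_t=z_t-z_{t-1}-u_t\to0$, and $Aw_t=m_{t+1}-z_t\to0$. ∎

### A.2 Convergence: Proof of Theorem 3.2(i)

Let $\Phi(r):=a(r)r^2$, with $\Phi(0)=0$. This is an increasing homeomorphism of $[0,\infty)$. We first compare the gain at two scales.

**Lemma A.1.** *For all $r,R>0$,*

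$$|a(r)-a(R)|\,\Lambda(R)\,rR\le16K\big(\Phi(r)+\Phi(R)\big).$$

*Proof.* Let $x=\max\{r/R,R/r\}$. By (2), $|\Lambda(r)-\Lambda(R)|\le2K\sqrt x$.

Suppose $r\ge R$. Monotonicity of $ra(r)$ gives $\Lambda(r)\le\sqrt x\,\Lambda(R)$, so

$$|a(r)-a(R)|\Lambda(R)=a(r)\,|\Lambda(r)-\Lambda(R)|\Big(1+\frac{\Lambda(r)}{\Lambda(R)}\Big)\le4Kx\,a(r).$$

Multiplying by $rR$ gives the bound $4K\Phi(r)$.

Suppose $r<R$. It suffices to show $r|a(r)-a(R)|\le16KR\,\Lambda(R)^{-3}$. If $\Lambda(r)\ge\Lambda(R)/2$, then

$$r|a(r)-a(R)|\le6r\,\Lambda(R)^{-3}|\Lambda(r)-\Lambda(R)|\le12KR\,\Lambda(R)^{-3}.$$

Otherwise, choose $r'\in(r,R)$ with $\Lambda(r')=\Lambda(R)/2$. Then

$$r|a(r)-a(R)|\le ra(r)\le r'a(r')=\tfrac43r'\big(a(r')-a(R)\big),$$

and the previous bound applies at $r'$. ∎

*Proof of Theorem 3.2(i).* Put $\gamma=\eta L$, so that $\gamma\le\frac1{16}$ and $16K\sqrt\gamma\le\frac1{16}$. Write

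$$M_t=\|m_t\|^2+\|m_{t+1}\|^2,\qquad P_t=\Phi(\|e_t\|)=\langle e_t,u_t\rangle\ge\|u_t\|^2 .$$

We replace the kinetic energy $\|m\|^2/(2a)$ of heavy-ball momentum by

$$\mathcal E(m):=\int_0^{\|m\|}\frac{s}{a(R(s))}\,ds,\qquad R(s):=\Phi^{-1}(\gamma s^2).$$

The integrand equals $R(s)\Lambda(R(s))/\sqrt\gamma$, which tends to zero as $s\to0$ by (2). So $\mathcal E$ is $C^1$.

Apply the mean value theorem at a point $\tilde m$ of the segment $[m_t,m_{t+1}]$, and set $r=\|e_t\|$ and $R=R(\|\tilde m\|)$. Then

$$\mathcal E(m_{t+1})-\mathcal E(m_t)=\frac{a(r)}{a(R)}\langle\tilde m,e_t\rangle\le\langle\tilde m,e_t\rangle+\frac{|a(r)-a(R)|\Lambda(R)rR}{\sqrt\gamma}.$$

We have $\langle\tilde m,e_t\rangle\le\langle m_{t+1},e_t\rangle$ and $\Phi(R)=\gamma\|\tilde m\|^2\le\gamma M_t$. Lemma A.1 therefore gives

$$\mathcal E(m_{t+1})-\mathcal E(m_t)\le\langle m_{t+1},e_t\rangle+\tfrac1{16}\big(M_t+P_t/\gamma\big). \tag{3}$$

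This also holds if $\tilde m=0$ or $e_t=0$, since the left side then vanishes and the right side is nonnegative.

Smoothness gives

$$\frac{\ell(w_{t+1})-\ell(w_t)}{\eta}\le-\langle g_t,m_{t+1}\rangle+\frac\gamma2M_t. \tag{4}$$

For the cross term $Q_t:=\langle g_t,m_t\rangle-\frac12\|m_t\|^2$, we have

$$Q_{t+1}-Q_t=\langle g_{t+1}-g_t,m_{t+1}\rangle+\langle e_t,u_t\rangle-\tfrac12\|u_t\|^2\ge-\gamma M_t+\tfrac12P_t. \tag{5}$$

Now define

$$V_t:=\frac{\ell(w_t)-\inf\ell}{\eta}+\mathcal E(m_t)-\frac{Q_t}{4\gamma}.$$

Since $Q_t\le\frac12\|g_t\|^2\le L(\ell(w_t)-\inf\ell)$, we have $V_t\ge0$. The inner products in (3) and (4) add up to $-\langle m_t,m_{t+1}\rangle\le-\frac12M_t+\frac12P_t$. Combining (3)–(5),

$$V_{t+1}-V_t\le-\Big(\frac12-\frac\gamma2-\frac1{16}-\frac14\Big)M_t-\Big(\frac18-\frac\gamma2-\frac1{16}\Big)\frac{P_t}\gamma\le-\frac{M_t}8-\frac{P_t}{32\gamma}.$$

Thus $\sum_t\|m_t\|^2$ and $\sum_t\Phi(\|e_t\|)$ are finite, and $g_t=m_t+e_t\to0$. If $a$ is bounded below near zero, then $\sum_t\|e_t\|^2$ is finite too, which proves the second claim. ∎

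### A.3 Cycles: Proof of Theorem 3.2(ii)

As in Goujaud et al. (2023), we prescribe a cycle and then interpolate an objective. Their cycles are regular polygons. We perturb the polygon so that the varying gain makes up for the energy lost to friction. We use the following result.

**Lemma A.2** (Taylor et al., 2017). *Suppose finitely many triples $(x_t,y_t,F_t)$ satisfy*

$$F_s-F_t-\langle y_t,x_s-x_t\rangle\ge\frac{\|y_s-y_t\|^2}{2L'}\qquad\text{for all } s,t.$$

*Then there is a convex $L'$-smooth function $F$ with $F(x_t)=F_t$ and $\nabla F(x_t)=y_t$.*

*Proof of Theorem 3.2(ii).* We work in $\mathbb R^2=\mathbb C$. For $d>2$, add a quadratic of matching curvature in the other coordinates and start them at zero. Let $\delta>0$ be small in terms of $\kappa$. All constants hidden in $\mathcal O(\cdot)$ are absolute.

**Step 1: two radii with different gains.** Let $k=K/2$ if $K<\infty$, and let $k$ be arbitrarily large otherwise. Choose $r\le r'\le2r$ with $|\Lambda(r)-\Lambda(r')|\ge k$. Split $[r,r']$ into $J=\lceil\delta^{-2}\rceil$ equal parts. On one of them the endpoint values of $\Lambda$ differ by at least $k/J$. Let $\Lambda_*$ be the larger of these values, and put $\Delta=\delta k/J\le\delta\Lambda_*$.

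In that part, choose $\rho_0,\rho_1$ at minimal distance subject to $\Lambda(\rho_0)=\Lambda_*$ and $\Lambda(\rho_1)=\Lambda_*-\Delta$. Rescaling $w$, $m$ and $g$ by a common factor preserves $K$ and all curvature bounds, so we may assume $\rho_0=1$. With $a_*=\Lambda_*^{-2}$, we have for all $\rho$ between $1$ and $\rho_1$,

$$|\rho-1|\le\delta^2,\qquad 0\le a(\rho)-a_*=\mathcal O(\delta a_*),\qquad a(\rho_1)-a_*\ge2\Delta a_*^{3/2}. \tag{6}$$

If $\Delta<1$, we reset $\rho_1=1$ and do not use the last inequality.

Let $D=\max\{1,\Delta\}\le\Lambda_*$. We will construct a cycle on a function whose strong convexity and smoothness constants are $\lambda(1+\mathcal O(\delta))$, where

$$\eta\lambda\le16\delta^{-8}D^{-2}. \tag{7}$$

Since $D\ge\delta(1+k)/(2J)$, the hypothesis on $\eta L$ then gives $2\lambda\le L$ for a suitable $C_\kappa$, and the theorem follows.

**Step 2: the case of a short memory.** Suppose $D\Lambda_*\le2\delta^{-4}$. Take $\ell=\frac\lambda2\|w\|^2$ with $\eta\lambda=4/a_*-2$, which satisfies (7). Then

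$$w_t=(-1)^t\eta a_*/4,\qquad m_t=-(-1)^ta_*/2$$

is a cycle with $e_t=(-1)^t$.

From now on assume $D\Lambda_*>2\delta^{-4}$. Choose an integer $n$ such that $\omega:=\pi/n$ satisfies $1\le\delta^2D\Lambda_*\omega\le2$, and put $\lambda=\omega^2/(\eta a_*)$. Then (7) holds, and

$$\omega\le\delta^2,\qquad\sqrt{a_*}\le\delta^2D\omega,\qquad a_*\le\delta^2\omega. \tag{8}$$

**Step 3: a family of closed orbits.** Let $\theta_t=\omega t$ and $\zeta_t=\exp(i\theta_t)$. For a sequence with $y_{t+n}=-y_t$, define

$$(\mathcal Iy)_t=-\frac\omega2\sum_{j=t}^{t+n-1}y_j .$$

The sequence $\mathcal Iy$ has the same antiperiodicity. It satisfies $(\mathcal Iy)_{t+1}-(\mathcal Iy)_t=\omega y_t$ and $\|\mathcal Iy\|_\infty\le\frac\pi2\|y\|_\infty$. Summing a geometric series gives $\mathcal I(\zeta^j)=\zeta^j/(ij)+\mathcal O(\omega)$ for $j\in\{-1,1,3\}$.

Let $\chi(\theta)=\min\{1,(4\sin2\theta-1)_+\}$. For $\sigma\in[-\delta,\delta]$, set

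$$e_t=\big(1+(\rho_1-1)\chi(\theta_t)\big)\,\zeta_t\exp(i\sigma\sin2\theta_t),\qquad a_t=a(|e_t|),\qquad u_t=a_te_t,$$

$$m_t=\omega^{-1}(\mathcal Iu)_t,\qquad w_t=-\eta\omega^{-1}(\mathcal Im)_{t+1},\qquad g_t=m_t+e_t .$$

These $2n$-periodic sequences satisfy (1) exactly. It remains to make $g_t$ a gradient at $w_t$.

By (6), $m_t=(a_*/\omega)(-i\zeta_t+\mathcal O(\delta))$. Also $e_{t+1}-e_t=\omega(i\zeta_t+\mathcal O(\delta))$, and $u_t=\mathcal O(\delta\omega)$ by (8). So $x_t:=\lambda w_t$ and $p_t:=g_t-x_t$ satisfy

$$x_{t+1}-x_t=\omega\big(i\zeta_t+\mathcal O(\delta)\big),\qquad p_{t+1}-p_t=\mathcal O(\delta\omega). \tag{9}$$

**Step 4: removing the circulation.** Write $\hat y_t=(y_t+y_{t+1})/2$, let sums run over one period, and define

$$S(\sigma)=\sum_t\langle\hat p_t,x_{t+1}-x_t\rangle=-\eta\lambda\sum_t\langle g_t,\hat m_t\rangle .$$

The second equality uses $\sum_t\langle\hat x_t,x_{t+1}-x_t\rangle=0$. Let $E=\mathcal Ie$. Summation by parts and the identity $\sum_t\langle\hat E_t,e_t\rangle=0$ give

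$$\frac{S(\sigma)}{\eta\lambda}=\frac1\omega\sum_t(a_t-a_*)\langle\hat E_t,e_t\rangle-\sum_t\langle m_t,\hat m_t\rangle. \tag{10}$$

The last sum is $\mathcal O(a_*^2/\omega^3)$. We claim that $S(\sigma)=\mathcal O(\delta\omega)$ for some $\sigma$.

If $\Delta<1$, the first sum vanishes and $D=1$. Then $S=\mathcal O(a_*/\omega)=\mathcal O(\delta^4\omega)$ by (8).

If $\Delta\ge1$, we expand

$$e_t=\zeta_t+\tfrac\sigma2(\zeta_t^3-\zeta_t^{-1})+\mathcal O(\delta^2),\qquad \hat E_t=-i\big(\zeta_t+\tfrac\sigma6\zeta_t^3+\tfrac\sigma2\zeta_t^{-1}\big)+\mathcal O(\delta^2).$$

It follows that

$$\langle\hat E_t,e_t\rangle=-\tfrac43\sigma\sin2\theta_t+\mathcal O(\delta^2).$$

The weight $a_t-a_*$ is nonnegative, and it vanishes unless $\sin2\theta_t\ge\frac14$. It is at least $2\Delta a_*^{3/2}$ whenever $\sin2\theta_t\ge\frac12$, which happens for at least $1/\omega$ indices.

At $\sigma=\pm\delta$, the first term of (10) therefore has sign $\mp$ and magnitude at least $\delta\Delta a_*^{3/2}/\omega^2$. By (8), the second term is only $\mathcal O(\delta^2\Delta a_*^{3/2}/\omega^2)$. So the continuous function $S$ changes sign and has a zero. This proves the claim, and we fix such a $\sigma$.

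**Step 5: interpolation.** By the claim and (9), $S':=\sum_t\langle p_t,x_{t+1}-x_t\rangle=\mathcal O(\delta\omega)$. Define a periodic sequence by $f_0=0$ and

$$f_{t+1}=f_t+\langle p_t,x_{t+1}-x_t\rangle-S'/(2n).$$

The last term is $\mathcal O(\delta\omega^2)$. If $s$ and $t$ are at cyclic distance $j\in[1,n]$, then (9) gives $x_s-x_t=\zeta_s-\zeta_t+\mathcal O(\delta\omega j)$. Hence $\omega j/2\le|x_s-x_t|\le2\omega j$. Summing along the shorter arc, we obtain for some $\epsilon=\mathcal O(\delta)$,

$$|p_s-p_t|\le\epsilon|x_s-x_t|,\qquad|f_s-f_t-\langle p_t,x_s-x_t\rangle|\le\epsilon|x_s-x_t|^2 .$$

Lemma A.2 now applies to the triples $(x_t,\ p_t+4\epsilon x_t,\ f_t+2\epsilon|x_t|^2)$ with $L'=13\epsilon$. With the resulting $F$, let

$$\ell(w)=\tfrac12(1-4\epsilon)\lambda\|w\|^2+F(\lambda w)/\lambda .$$

This function is $(1-4\epsilon)\lambda$-strongly convex and $(1+9\epsilon)\lambda$-smooth, and $\nabla\ell(w_t)=x_t+p_t=g_t$. ∎

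### A.4 Minimal Growth: Proof of Corollary 3.3

By Theorem 3.2(ii), $K<\infty$. Then (2) gives $a(r)\ge c/\log^2r$ for large $r$, which is the first bound. Optimality in the proximal step gives $ra(r)\le\tau\phi'_+(r-ra(r))\le\tau\phi'_+(r)$. Integrating yields the second bound.

For $a(r)=\log^{-2}(8+r)$, the derivative of $ra(r)$ lies in $(0,\frac14)$. The relations $\phi(0)=0$ and $\tau\phi'(r-ra(r))=ra(r)$ therefore define a convex increasing $\phi$ with this gain. It satisfies $\phi(r)\sim r^2/(2\tau\log^2r)$. Since $\Lambda(r)=\log(8+r)$, we have $K\le\log2$, and Theorem 3.2(i) applies. ∎

## B Missing Proofs for Section 4

### B.1 The Dynamics Far from the Minimizer

For $\ell=\ell_V$, let $\nu(z)=z/\|z\|$ and let $O_R$ be the rotation by the angle $-\log R$. For $\ell=\ell_C$, let $\nu$ be the componentwise sign and let $O_R=I$. In both cases $\nabla\ell(RO_Rx)=RO_R\nabla\ell(x)$, and $\psi$ and $\nu$ commute with $O_R$. Consider

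$$\ddot x=-N(x),\qquad N:=\nu\circ\nabla\ell. \tag{11}$$

Let $Z$ be the discontinuity set of $N$. It is the origin for $\ell_V$, and four rays for $\ell_C$, as shown below. A solution is *regular* if it is $C^1$, avoids the origin, satisfies (11) off $Z$, and meets $Z$ only transversally. Regular solutions are determined by their initial data and depend continuously on them.

If $x(t)$ is a regular solution, so is $RO_Rx(t/\sqrt R)$. We factor out this symmetry by defining the *shape*

$$\Pi(x,v):=\big(O_R^{-1}x/R,\ O_R^{-1}v/\sqrt R\big)\in\mathbb S^1\times\mathbb R^2,\qquad R=\|x\|.$$

In the time variable $s$ given by $ds=dt/\sqrt{\|x\|}$, the shape $\Pi(x,\dot x)$ evolves autonomously.

**Lemma B.1.** *For small $\varepsilon>0$, the shape dynamics has an asymptotically stable periodic orbit. It corresponds to a regular solution whose norm grows by a factor greater than one in each period.*

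*Proof for $\ell_V$.* Let $\varphi=\theta+\log r$, and let $\sqrt r\,p$ and $\sqrt r\,q$ be the radial and tangential velocities. Then $(\varphi,p,q)$ are coordinates for the shape.

With $c=\varepsilon\cos2\varphi$, the gradient is a positive multiple of $(1+c,c)$ in the polar frame. Thus $N_r=1+\mathcal O(c^2)$ and $N_\theta=c-c^2+\mathcal O(c^3)$. In the time $s$, equation (11) becomes

$$p'=q^2-\tfrac12p^2-N_r,\qquad q'=-\tfrac32pq-N_\theta,\qquad\varphi'=p+q, \tag{12}$$

and $(\log r)'=p$.

At $\varepsilon=0$ there is a periodic orbit $(p,q)=(0,1)$ of period $2\pi$. The linearization in $(p,q)$ has eigenvalues $\pm i\sqrt3$. The nontrivial Floquet multipliers are therefore $\exp(\pm2\pi i\sqrt3)$, which are not real. By the implicit function theorem, the orbit persists for small $\varepsilon$ and depends smoothly on $\varepsilon$. Its multipliers remain complex conjugates.

Parametrize this orbit by $\varphi$, and write $p=\varepsilon p_1+\mathcal O(\varepsilon^2)$ and $q=1+\varepsilon q_1+\mathcal O(\varepsilon^2)$. Then

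$$\frac{dp_1}{d\varphi}=2q_1,\qquad \frac{dq_1}{d\varphi}=-\tfrac32p_1-\cos2\varphi .$$

The unique $2\pi$-periodic solution is $p_1=2\cos2\varphi$, $q_1=-2\sin2\varphi$.

Let $\Gamma=\oint p\,ds$ be the increase of $\log r$ over one period. Integrating $(\log q)'=-\frac32p-N_\theta/q$ over the period gives

$$\tfrac32\Gamma=-\int_0^{2\pi}\frac{N_\theta\,d\varphi}{q(p+q)}=-\int_0^{2\pi}(c-c^2)\big(1-\varepsilon(p_1+2q_1)\big)\,d\varphi+\mathcal O(\varepsilon^3)=3\pi\varepsilon^2+\mathcal O(\varepsilon^3).$$

So $\Gamma>0$. The divergence of the vector field (12) is $-\frac52p$. By Liouville's formula, the product of the two multipliers is $\exp(-\frac52\Gamma)<1$. As they are conjugate, both lie inside the unit circle. ∎

*Proof for $\ell_C$.* The polar angle of $\nabla\ell_C$ is $\theta-\arctan(2\varepsilon\cos4\theta)$. For small $\varepsilon$ this map is increasing, commutes with quarter turns, and vanishes at some $\theta_0\in(0,\pi/4)$.

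Rotate the axes by $\theta_0$. Then $Z$ consists of the four half-axes. In the first quadrant the force is a constant $-(f_1,f_2)$ with $f_1,f_2>0$ and

$$\beta:=f_1/f_2=\cot(\pi/4-\theta_0)>1 .$$

The force in the other quadrants is obtained by quarter turns.

Start at $(x_1,0)$, where $x_1>0$, with velocity $(u,v)$, where $v>0$. Put $y=\sqrt{u^2+2f_1x_1}$. The parabola reaches the vertical axis at time $(u+y)/f_1$, with velocity $(-y,u^+)$ and at height $(v^2-(u^+)^2)/(2f_2)$. Here $u^+=v-(u+y)/\beta$. If $|u^+|<v$, the arc stays in the quadrant by concavity. After a quarter turn, we obtain the return map

$$G(u,v,y)=\Big(u^+,\ y,\ \sqrt{\beta v^2-(\beta-1)(u^+)^2}\Big).$$

This map is positively homogeneous, and shapes on the half-axis correspond to rays in $(u,v,y)$.

We have $G(u,1,\rho)=\rho\cdot(u,1,\rho)$ provided that

$$u=\frac{\beta-\rho}{\beta\rho+1},\qquad\rho^4+(\beta-1)\rho^2u^2=\beta .$$

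Substitute the first equation into the second. Its left side is then below $\beta$ at $\rho=1$ and above $\beta$ at $\rho=\beta^{1/4}$. So there is a solution with $1<\rho<\beta^{1/4}$. It has $0<u^+=\rho u<1=v$, so the corresponding trajectory is regular. Its norm grows by the factor $\rho^2$ per quarter turn.

At this point the Jacobian of $G$ has rows

$$G_1=(-1/\beta,\ 1,\ -1/\beta),\qquad(0,0,1),\qquad(0,\ \beta/\rho^2,\ 0)-\frac{(\beta-1)u}{\rho}\,G_1 .$$

Its determinant is $\rho^{-2}$. The vector $(u,1,\rho)$ has eigenvalue $\rho$ by homogeneity. Direct substitution shows that $(-1/u,1,-1/\rho)$ has eigenvalue $-1/\rho$. The third eigenvalue is therefore $-\rho^{-2}$. The induced map on rays has multipliers $-\rho^{-2}$ and $-\rho^{-3}$, both inside the unit circle. ∎

Let $\mathcal Q$ be a small compact neighborhood of this periodic orbit. The orbit attracts $\mathcal Q$ uniformly. Moreover, $d\log\|x\|/ds$ is a continuous function of the shape with positive mean along the orbit. Hence there are $T,c_0>0$ such that every solution starting in $\mathcal Q$ is regular on $[0,T]$ and satisfies

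$$\min_{[0,T]}\|x\|>c_0,\qquad\|x(T)\|>2,\qquad\Pi(x(T),\dot x(T))\in\operatorname{int}\mathcal Q. \tag{13}$$

### B.2 From the Flow to the Algorithm: Proof of Theorem 4.1

Let $b=\tau$ for `VClip` and `CClip`, and $b=\mu\tau$ for `Huber`. The map $\psi$ is bounded. It equals $b\nu(z)$ once $\|z\|$ is large, or, for `CClip`, once both $|z_i|$ are large. Define the shape of a state $(w,m)$ to be $\Pi(w,-\sqrt{\eta/b}\,m)$.

A *block* starts at a state with shape in $\mathcal Q$ and radius $R=\|w\|$. It lasts $n=\lceil T/h\rceil$ steps, where $h=\sqrt{\eta b/R}$. We call it *$\delta$-good* if at most $\delta n$ of its noise vectors have norm above $\delta R$.

**Lemma B.2.** *There are $\delta,R_0>0$ such that every $\delta$-good block with $R\ge R_0$ satisfies $\|w_t\|\ge c_0R$ throughout, and ends with shape in $\mathcal Q$ and radius at least $2R$.*

*Proof.* Index the block from zero, and set

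$$x_k=O_R^{-1}w_k/R,\qquad v_k=-\sqrt{\eta/(bR)}\,O_R^{-1}m_k .$$

Then $(x_0,v_0)\in\mathcal Q$, the shape at step $k$ is $\Pi(x_k,v_k)$, and

$$x_{k+1}=x_k+hv_{k+1},\qquad v_{k+1}=v_k-\frac hb\,\psi\Big(R\nabla\ell(x_k)+O_R^{-1}(\xi_k-m_k)\Big).$$

Since $\psi$ is bounded, the linear interpolants with time step $h$ are uniformly bounded and uniformly Lipschitz. In particular, $\|m_k\|=\mathcal O(\sqrt R)$.

If the lemma were false, there would be a sequence of counterexamples with $\delta\to0$ and $R\to\infty$. By the Arzelà–Ascoli theorem, a subsequence converges uniformly on $[0,T]$ to a pair $(x,v)$ that starts in $\mathcal Q$ and satisfies $\dot x=v$.

Consider a compact time interval on which $x$ avoids $Z$. At every step in it with $\|\xi_k\|\le\delta R$, the term $\psi(\cdot)/b$ equals $N(x_k)+o(1)$. The remaining steps change $v$ by $\mathcal O(\delta)$ in total. So $x$ satisfies (11) off $Z$.

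It follows that $x$ agrees with the regular solution up to its first crossing of $Z$. Being $C^1$, it makes the same transversal crossing. Repeating this over the finitely many crossings shows that the two agree on $[0,T]$. The conditions in (13) are open, so they hold for late terms of the subsequence, a contradiction. ∎

*Proof of Theorem 4.1.* Let $U$ be the nonempty open set of states with shape in $\operatorname{int}\mathcal Q$ and $\|w\|>R_0$. Start in $U$ and run consecutive blocks for as long as they are good.

If all blocks are good, their radii satisfy $R^{(j+1)}\ge2R^{(j)}$. Block $j$ then ends by time $\mathcal O(\sqrt{R^{(j)}})$, and $\|w_t\|\ge c_0R^{(j)}$ during it. Hence $\|w_t\|=\Omega(t^2)$. The matching upper bound follows from boundedness of $\psi$. Without noise every block is good, which proves (i).

For (ii), enlarge $R_0$ so that $\mathbb P(\|\xi_0\|>\delta R_0)\le\delta/2$. By Hoeffding's inequality, given the past, a block of radius $R\ge R_0$ fails to be good with probability at most

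$$\exp(-\delta^2n/2)\le\exp(-c_1\sqrt R),$$

where $c_1>0$ does not depend on $R$. Enlarge $R_0$ again so that $\sum_{j\ge0}\exp(-c_1\sqrt{2^jR_0})\le\frac12$. From every state in $U$, we then have $\|w_t\|=\Theta(t^2)$ with probability at least $\frac12$.

Next we show that $U$ can be reached from any $(w_0,m_0)$. Fix $(w^*,m^*)\in U$. Use the tracker increment $u$ for $j$ steps, and then the increment $u'$ for $j$ steps. The final state is $(w^*,m^*)$ exactly when

$$j(u+u')=m^*-m_0,\qquad j^2u+\tfrac{j+1}2(m^*-m_0)=\frac{w_0-w^*}\eta-2jm_0 .$$

The solution satisfies $u,u'=\mathcal O(1/j)$. The range of $\psi$ contains a neighborhood of zero, so for large $j$ some sequence of noise vectors produces these increments.

The update is continuous and the noise has full support. The probability of reaching $U$ is therefore bounded below by a positive constant on a neighborhood of $(w_0,m_0)$. By compactness, the same is true on every bounded set of initial states. In particular, $\|w_t\|=\Theta(t^2)$ has positive probability from every state.

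Finally, let $\mathcal A$ be the event $\|(w_t,m_t)\|\to\infty$, and let $H(w,m)$ be its probability from the state $(w,m)$. We have shown that $H$ has a positive lower bound on every bounded set. By the Markov property and Lévy's zero–one law, $H(w_t,m_t)\to\mathbf 1_{\mathcal A}$ almost surely. Outside $\mathcal A$, the chain visits some bounded set infinitely often, so $H(w_t,m_t)$ cannot tend to zero. Hence $\mathbb P(\mathcal A)=1$. Since $\eta m_{t+1}=w_t-w_{t+1}$, this gives $\|w_t\|+\|w_{t+1}\|\to\infty$ almost surely. ∎
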